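\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Nat}{\mathcal{N}^{\mathrm{at}}}
\newcommand{\Nsm}{\mathcal{N}^{\mathrm{sm}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\softmax}{softmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
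\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{From Universality to Sharp Rates:\\
Stable Neural Approximation of Measure-Valued Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maps between probability laws can be approximated by networks that average
finitely many features of the input law and place softmax weights on shared
output atoms. Wang et al.\ (2026) proved that this architecture is universal in
the 2-Wasserstein metric, without a rate. We give an explicit error bound under
weaker hypotheses and prove matching lower bounds. For Lipschitz operators
between laws on cubes of dimensions $d_x$ and $d_y$, accuracy $\varepsilon$
takes $\Theta(\varepsilon^{-d_x})$ features, $\Theta(\varepsilon^{-d_y})$ atoms
and $\exp\Theta(\varepsilon^{-d_x})$ parameters in the worst case. The same
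formula, written with covering radii, is sharp for process laws on every compact
coordinate box of a Hilbert space.

The optimal approximants can also be made as stable as the target. With Dirac
atoms, a globally Lipschitz operator must be constant. We replace each atom by a
fixed narrow kernel, and the resulting operator has exactly the modulus of
continuity of the target on the whole Wasserstein space. This needs no more
features or atoms, and in input dimension at least five, including infinite
dimension, it keeps the optimal size. In dimensions one to four the optimal size
is attained with the modulus multiplied by any fixed factor above one. The
query-sample error of a fixed network improves from $n^{-1/4}$ to $n^{-1/2}$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation and problem setup.}
A surrogate for uncertainty propagation or for a mean-field evolution receives
one probability law and returns another. Its target is a distributional operator
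\[
\Gcal:\Kcal\subset\Pcal_2(\Xcal)\longrightarrow\Pcal_2(\Ycal),
\]
where $\Xcal,\Ycal$ are Euclidean spaces or separable Hilbert spaces of paths
and errors are measured in $W_2$. \citet[Theorems~2.1 and~2.2]{wang2026} proved
that the models
\begin{equation}\label{eq:model}
\mu\longmapsto\sum_{j=1}^N\widehat p_j(\mu)\,\delta_{a_j},
\qquad
\widehat p(\mu)=\softmax\,\ell\Bigl(\int\widehat\psi\,d\mu\Bigr),
\end{equation}
with neural networks $\widehat\psi$ and $\ell$, approximate every continuous
$\Gcal$ uniformly on a compact $\Kcal$. In Hilbert spaces they also require
$\Gcal$ to be continuous on a neighborhood of $\Kcal$. We address two questions
that this leaves open. How many features, atoms and parameters does a given
accuracy take? Can the surrogate be as stable as the target, so that, for
example, a contraction is approximated by a contraction?

\paragraph{Related work and the theoretical gap.}
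Universality for measure-to-measure maps is known for several other models.
\citet{lavenant2026} treat Lipschitz maps that do not split mass.
\citet{furuya2026push} treat pushforwards and transformers on suitable families
of atomless laws, and bound the error of discretizing the output.
\citet{vladarean2027} treat one-dimensional and elliptical laws. Network rates
are known for measure-valued maps of a finite-dimensional input
\citep{kratsios2021} and for set networks with a fixed number of points
\citep{siegel2026}. Exponential lower bounds are known for Lipschitz operators
between function spaces \citep{lanthaler2024}.

Results that preserve regularity in a measure argument concern scalar outputs.
\citet{cosso2023} approximate a function on $\Pcal_2(\R^d)$ by smooth functions
with the same modulus, and \citet{cecchin2022} mollify functions of measures on a
torus through finitely many Fourier coefficients. \citet{furuya2026lip} and
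\citet{hong2026} prove Lipschitz-constrained universality for scalar
transformers and set networks. We know of no earlier matching bounds for
\eqref{eq:model}, and of no neural approximation theorem for general law-to-law
maps that preserves a $W_2$ modulus.

\paragraph{Our theory.}
Theorem~\ref{thm:main} bounds the error and the size of \eqref{eq:model} for an
operator with modulus $\omega$ on an arbitrary family $\Kcal$. It also shows
that the same weights, placed on fixed kernels instead of Dirac masses, preserve
the modulus. Theorem~\ref{thm:sharp} proves that the bound is optimal. For laws
on boxes $Q\subset\Xcal$ and $Q'\subset\Ycal$, the worst-case error with $M$
features, $N$ atoms and size $P\ge(2N)^{C_0}$ has the order
\[
\omega\bigl(e_Q(\min\{M,\log P\})\bigr)+e_{Q'}(N),
\]
where $e_Q(M)$ is the least radius at which $M$ balls cover $Q$.

\paragraph{Contributions.}
\begin{itemize}
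\item We prove a quantitative theorem that implies both theorems of
\citet{wang2026} and removes their neighborhood assumption. The constant in its
error bound is independent of the dimensions.
\item We prove matching lower bounds for features, atoms and size. They allow
any depth, any real weights, and features and atoms adapted to the target.
\item We construct approximants with exactly the modulus of the target, which is
impossible with Dirac atoms for nonconstant Lipschitz targets.
\item We improve the query-sample rate from $n^{-1/4}$ to $n^{-1/2}$.
\end{itemize}

\section{Sharp Approximation Theory for Operators between Probability Laws}

This section states the results and outlines the arguments. Complete proofs are
in Appendix~\ref{app:proofs}.

\subsection{Problem setup and assumptions}

Let $\Xcal,\Ycal$ be nonzero real separable Hilbert spaces, of finite or
infinite dimension, with fixed orthonormal bases. A \emph{box} in $\Xcal$ is a
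compact set
\[
Q=\{x:|x_i|\le b_i\text{ for all }i\},\qquad
b_1\ge b_2\ge\dots\ge0,\quad 0<\|b\|_2<\infty .
\]
Its dimension is the number of nonzero $b_i$. For real $M\ge1$, let $e_Q(M)$ be
the infimum of the radii $r$ such that at most $M$ closed balls of radius $r$
cover $Q$. The part of a law lying outside $Q$ is measured by
\[
r_Q(\mu)=\Bigl(\int\dist(x,Q)^2\,d\mu(x)\Bigr)^{1/2}.
\]
Primes denote the corresponding objects in $\Ycal$.

A \emph{modulus} is a continuous, concave, nondecreasing function
$\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. An operator has modulus
$\omega$ if $W_2(\Gcal(\mu),\Gcal(\nu))\le\omega(W_2(\mu,\nu))$ on its domain.
Every continuous operator on a compact family has a modulus.

A \emph{neural operator} with $M$ features and $N$ atoms consists of a bounded
feedforward ReLU network $\widehat\psi:\Xcal\to\R^M$ that reads a finite initial
segment of the coordinates, a feedforward ReLU network $\ell:\R^M\to\R^N$, and
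points $a_1,\dots,a_N\in\Ycal$. Its \emph{size} $P$ is the total number of units
and connections, including input and output units. With $\widehat p$ as in
\eqref{eq:model}, its \emph{atomic} and \emph{smoothed} readouts are
\[
\Nat(\mu)=\sum_j\widehat p_j(\mu)\,\delta_{a_j},
\qquad
\Nsm(\mu)=\sum_j\widehat p_j(\mu)\,\kappa_j ,
\]
where the $\kappa_j$ are fixed laws. In our construction $\kappa_j$ is the law
of $a_j$ plus a small noise, reflected at the faces of $Q'$. The $a_j$ and
$\kappa_j$ then depend only on $Q'$ and $N$.

The letters $c,C$ denote positive absolute constants. The letter $C_0$ denotes
constants that depend only on $Q,Q'$ and $\omega$, and so do the constants
implied by $\asymp$.

\subsection{Stable approximation with explicit rates}

\begin{theorem}[Stable approximation of distributional operators]
\label{thm:main}
Let $\Kcal\subset\Pcal_2(\Xcal)$ be nonempty and let
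$\Gcal:\Kcal\to\Pcal_2(\Ycal)$ have modulus $\omega$. Let $Q,Q'$ be boxes,
$M,N\in\N$ and $\gamma\in[0,1]$. There is a neural operator with at most $M$
features and at most $N$ atoms that has the following properties.
\begin{enumerate}
\item[(a)] \emph{Accuracy.} For both readouts $\Ncal$ and all $\mu\in\Kcal$,
\[
W_2(\Ncal(\mu),\Gcal(\mu))\le
\omega\bigl(2r_Q(\mu)+Ce_Q(M)\bigr)+r_{Q'}(\Gcal(\mu))+Ce_{Q'}(N).
\]
\item[(b)] \emph{Stability.} The readout $\Nsm$ is Lipschitz on
$\Pcal_2(\Xcal)$. If $\Kcal\supset\Pcal(Q)$, it has modulus $(1+\gamma)\omega$
on all of $\Pcal_2(\Xcal)$.
\item[(c)] \emph{Size.} We have $\log P\le C_0(\Gamma M+\log N)$, where
\[
\Gamma=1\quad\text{if }5\le\dim Q\le\infty,\qquad
\Gamma=\log\min\{2M,2/\gamma\}\quad\text{if }\dim Q\le4 .
\]
\end{enumerate}
\end{theorem}

The value $\gamma=0$ is allowed in every dimension, with $2/0=\infty$.

\begin{corollary}[Universality]\label{cor:universal}
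Let $\Kcal$ be compact, let $\Gcal:\Kcal\to\Pcal_2(\Ycal)$ be continuous, and
let $\varepsilon>0$. There is a neural operator whose two readouts are within
$\varepsilon$ of $\Gcal$ on $\Kcal$ and whose smoothed readout is globally
Lipschitz. If $\Gcal$ extends to $\Pcal_2(\Xcal)$ with modulus $\omega$, the
smoothed readout can be chosen to have modulus $\omega$.
\end{corollary}

The accuracy assertion of the corollary also holds for any activation whose
networks are universal on compact Euclidean sets, if clipping of the features is
allowed. It therefore contains Theorems~2.1 and~2.2 of \citet{wang2026}. Neither
a neighborhood of $\Kcal$ nor a second-moment feature is needed.

\paragraph{Construction and proof outline.}
We embed the long sides of each box in a torus. There we use a positive
trigonometric kernel $J$ both as a feature and as an output component. By exact
quadrature, encoding a law on a finite grid and decoding it \emph{equals}
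convolution with $J*J$. This discretization is therefore nonexpansive in $W_2$
(Lemma~\ref{lem:kernel}).

Approximating the resulting function of $M$ features on a uniform mesh would
cost $\exp(CM\log M)$ parameters. We first average $\Gcal$ over a random
perturbation of its input, which turns that function into a sum of $e^{O(M)}$
products. In dimension at least five the perturbation is resampling
(Lemma~\ref{lem:resample}). In lower dimensions $O(M)$ samples are too noisy, and
we transfer random fractions of mass between neighboring grid points instead
(Lemma~\ref{lem:transfer}). Finally, we realize the weights in the Lipschitz
norm and absorb the remaining network error in a small uniform component of the
output. Since $W_2^2$ is convex under mixing, this last step does not increase
the modulus.

Several ingredients are borrowed. \citet{cecchin2022} use positive trigonometric
kernels to reduce functions of measures to finite dimension. Resampling is
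Bernstein's device, which \citet{cosso2023} use to preserve the modulus of a
scalar function. Our bound on its error is the multiscale matching of
\citet{dereich2013} and \citet{fournier2015}. We discretize one integral by
Maurey's sampling argument \citep[see][]{barron1993}. ReLU approximation in the
Lipschitz norm is studied by \citet{guhring2020}.

\paragraph{The need for a smoothed readout.}
The next statement rests on the known fact that $W_2$ over a finite set admits
no nonconstant Lipschitz curve \citep[see][]{maas2011}.

\begin{proposition}[Rigidity of shared atoms]\label{prop:rigid}
If a map $\Pcal(Q)\to\Pcal(\{a_1,\dots,a_N\})$ has a modulus with
$\omega(t)=o(\sqrt t)$ as $t\to0$, then it is constant.
\end{proposition}

\paragraph{Access through empirical ensembles.}
Let $\widehat\mu_n$ be the empirical law of $n$ independent samples from $\mu$.
For a fixed atomic operator, \citet[Proposition~B.5]{wang2026} bound the effect
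of replacing $\mu$ by $\widehat\mu_n$ by $O(n^{-1/4})$. Smoothing doubles the
exponent.

\begin{proposition}[Query-sample bound]\label{prop:sample}
For each operator constructed in Theorem~\ref{thm:main} there is $K<\infty$ such
that, for all $\mu\in\Pcal_2(\Xcal)$, $n\in\N$ and $\delta\in(0,1)$,
\[
\Pr\Bigl(W_2\bigl(\Nsm(\widehat\mu_n),\Nsm(\mu)\bigr)
>K\sqrt{\log(2M/\delta)/n}\Bigr)\le\delta .
\]
\end{proposition}

\subsection{Optimality of the rates}

Define the worst-case error
\[
\mathcal E(M,N,P)=\sup_{\Gcal}\ \inf_{\Nat}\ \sup_{\mu\in\Pcal(Q)}
W_2(\Nat(\mu),\Gcal(\mu)).
\]
Here $\Gcal$ ranges over the operators $\Pcal(Q)\to\Pcal(Q')$ with modulus
$\omega$. The infimum is over neural operators with at most $M$ features, at
most $N$ atoms and size at most $P$.

\begin{theorem}[Sharp worst-case error]\label{thm:sharp}
For all boxes $Q,Q'$, all $M,N\in\N$ and all integers $P\ge3$,
\begin{equation}\label{eq:lower}
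\mathcal E(M,N,P)\ge
c\min\Bigl\{\omega\bigl(e_Q(\min\{M,\log P\})\bigr),\,\|b'\|_2\Bigr\}
+c\,e_{Q'}(N).
\end{equation}
There is $C_0$ such that, whenever $P\ge(2N)^{C_0}$,
\begin{equation}\label{eq:sharp}
\mathcal E(M,N,P)\asymp\omega\bigl(e_Q(\min\{M,\log P\})\bigr)+e_{Q'}(N).
\end{equation}
\end{theorem}

\paragraph{Proof outline and interpretation.}
By Carath\'eodory's theorem, $M$ features cannot distinguish the uniform law on
$Q$ from some law with $M+1$ atoms. The distance to the uniform law is therefore
hard for every choice of features. The bound in $N$ is a quantization bound. The
bound in $P$ combines the exponential size of Wasserstein spaces
\citep[compare][]{kloeckner2012} with the VC-dimension method of
\citet{yarotsky2017}.

The lower bound \eqref{eq:lower} also holds for smoothed readouts whose
components are chosen independently of $\Gcal$. Thus, when $\dim Q\ge5$,
requiring the exact modulus of the target changes the optimal error by at most a
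constant factor.

\section{Examples}

Take $\omega(t)=t^\alpha$ with $0<\alpha\le1$.

\paragraph{Finite-dimensional laws.}
For $Q=[-1,1]^{d_x}$ we have $e_Q(M)\asymp M^{-1/d_x}$, and likewise for
$Q'=[-1,1]^{d_y}$. Theorem~\ref{thm:main} also gives rates for unbounded laws.
For instance, $\int\|x\|^q\,d\mu\le1$ with $q>2$ implies
$r_Q(\mu)\le R^{1-q/2}$ for $Q=[-R,R]^{d_x}$.

\paragraph{Process laws.}
Consider paths with coefficient bounds $b_i=i^{-s-1/2}$ and $b_i'=i^{-s'-1/2}$,
where $s,s'>0$. For $\theta=u^{-s-1/2}$ with $u\ge1$, we have
$\sum_i\log(1+b_i^2/\theta^2)\asymp u$ and
$\sum_i\min(b_i,\theta)^2\asymp u^{-2s}$. Hence $e_Q(M)\asymp(\log2M)^{-s}$ by
\eqref{eq:waterfill} below.

Theorem~\ref{thm:sharp} gives the following resources for worst-case accuracy
$\varepsilon\to0$. Each is necessary, and together they are sufficient.

\begin{center}
\begin{tabular}{llll}
\toprule
Laws on & Features & Atoms & Size\\
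\midrule
cubes & $M\asymp\varepsilon^{-d_x/\alpha}$ & $N\asymp\varepsilon^{-d_y}$
& $\log P\asymp\varepsilon^{-d_x/\alpha}$\\
path boxes & $\log M\asymp\varepsilon^{-1/(\alpha s)}$
& $\log N\asymp\varepsilon^{-1/s'}$
& $\log\log P\asymp\varepsilon^{-1/(\alpha s)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

We determined the worst-case error of the architecture \eqref{eq:model} for laws
on boxes of any dimension, and showed that a fixed smoothing of the atoms lets
the network inherit the modulus of its target. For $\dim Q\le4$ we obtain either
the exact modulus with an extra factor $\log M$ in $\log P$, or the optimal size
with modulus $(1+\gamma)\omega$. We do not know whether both can hold at once.
Optimality is proved for the full families $\Pcal(Q)$, and smaller families may
admit better rates. The results concern representation and give no guarantee for
training.

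\appendix
\section{Table of Notations}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$M,N,P$ & Numbers of features and atoms, and network size.\\
$e_Q,\ r_Q$ & Covering radius of $Q$, and distance of a law from $\Pcal(Q)$.\\
$\upsilon_Q$ & Law with independent coordinates uniform on $[-b_i,b_i]$.\\
$\Delta_m$ & Probability simplex in $\R^m$.\\
$\bar z_j$ & Partial sum $z_1+\dots+z_j$.\\
$\|f\|_L$ & $\sup|f|+\Lip f$; for vector-valued $f$, the maximum over coordinates.\\
$\|f\|_{C^2}$ & Largest supremum norm of a partial derivative of order $0$, $1$ or $2$.\\
\bottomrule
\end{tabular}
\end{center}
In $\|\cdot\|_L$, spaces of laws carry $W_2$ and the internal variables of a
network carry the $\ell_1$ metric. This norm is submultiplicative.

\section{Definitions and Theory Details}\label{app:proofs}

We use four standard facts.
\begin{enumerate}
\item[(F1)] Pushforward by a $1$-Lipschitz map, and convolution with a law on a
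flat torus, are nonexpansive in $W_2$.
\item[(F2)] Random laws satisfy $W_2^2(\E\Xi,\E\Xi')\le\E W_2^2(\Xi,\Xi')$
\citep[Theorem~4.8]{villani2009}.
\item[(F3)] A modulus is subadditive, and satisfies
$\omega(\Lambda t)\le\Lambda\omega(t)$ for $\Lambda\ge1$ and
$\omega(t)\ge\omega(1)\min(t,1)$. For a random variable $D\ge0$, we have
$\|\omega(D)\|_{L^2}\le\omega(\|D\|_{L^2})$. For the last claim, bound $\omega$
by its supporting line at $\|D\|_{L^2}$, whose coefficients are nonnegative, and
use Minkowski's inequality.
\item[(F4)] If smooth positive probability densities on a flat torus solve
$\partial_t\nu_t+\Div V_t=0$ with $V$ smooth and $|V_t|\le v\nu_t$, then
$W_2(\nu_0,\nu_t)\le vt$. The flow of $V_t/\nu_t$ provides the coupling.
\end{enumerate}

\subsection{Geometry of boxes}

To a scale $\eta>0$ we attach
\[
k=\#\{i:b_i\ge\eta\},\quad n_i=\lfloor b_i/\eta\rfloor\ \ (i\le k),\quad
m=\prod_{i\le k}4n_i,\quad
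h(\eta)=\Bigl(\sum_i\min(b_i,\eta)^2\Bigr)^{1/2}.
\]
Then $\eta\le b_i/n_i\le2\eta$ for $i\le k$, and $\sqrt k\,\eta\le h(\eta)$. The
next proof is a form of the water-filling computation of rate--distortion
theory.

\begin{lemma}[Product grids are optimal]\label{lem:box}
Let $M\ge1$ and $\Lambda\ge1$ be real.
\begin{enumerate}
\item[(i)] Some $\eta$ satisfies $m\le M$ and $h(\eta)\le16e_Q(M)$.
\item[(ii)] $e_Q(M)\le8\Lambda\,e_Q(\Lambda M)$.
\item[(iii)] Every closed ball of radius $e_Q(M)/32$ has $\upsilon_Q$-measure at
most $1/(4M)$. Consequently $Q$ contains at least $4M$ points at mutual
distances above $e_Q(M)/32$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $M>1$ define $\theta=\theta_M$ by $\prod_i(1+u_i)^{1/2}=M$, where
$u_i=b_i^2/\theta^2$. Let $X\sim\upsilon_Q$ and $a\in\Xcal$. A Gaussian has its
largest integral over a centered interval, so
\[
\E e^{-6(X_i-a_i)^2/\theta^2}\le\int_0^1e^{-6u_it^2}dt
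\le\int_0^1(1+4u_it^2)^{-3/2}dt=(1+4u_i)^{-1/2}.
\]
Also $1+4u\ge(1+u)(5/2)^{\min(u,1)}$ for $u\ge0$, and
$\sum_i\min(u_i,1)=h(\theta)^2/\theta^2$. Markov's inequality gives
\begin{equation}\label{eq:smallball}
\Pr\bigl(\|X-a\|\le h(\theta)/4\bigr)\le
\frac1M\exp\Bigl[\Bigl(\frac38-\frac12\log\frac52\Bigr)
\frac{h(\theta)^2}{\theta^2}\Bigr]<\frac1M .
\end{equation}
For $\eta=\Lambda\theta$ we have
\begin{equation}\label{eq:count}
\Lambda^k\prod_{i\le k}n_i\le\prod_{i\le k}\frac{b_i}{\theta}\le M,
\qquad h(\eta)\le\Lambda h(\theta).
\end{equation}
Cutting each side $i\le k$ into $n_i$ equal parts covers $Q$ by $\prod n_i$
balls of radius $2h(\eta)$. With $\Lambda=1$, this and \eqref{eq:smallball} give
\begin{equation}\label{eq:waterfill}
h(\theta_M)/4\le e_Q(M)\le2h(\theta_M).
\end{equation}
Part (i) follows from \eqref{eq:count} with $\Lambda=4$. For $M=1$ take
$\eta>b_1$, so that $m=1$ and $h(\eta)=\|b\|_2=e_Q(1)$.

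Now let $M\ge1$ and $\Lambda>1$, and apply \eqref{eq:count} with $\Lambda M$ in
place of $M$. Whether or not $k=0$, we get $\prod n_i\le M$. Hence
$e_Q(M)\le2\Lambda h(\theta_{\Lambda M})$, and \eqref{eq:waterfill} gives (ii).
The case $\Lambda=4$ and \eqref{eq:smallball} give the first claim of (iii). The
second follows because the balls around a maximal separated set cover $Q$.
\end{proof}

\subsection{A nonexpansive finite-rank discretization}

Fix $\eta$ with $k\ge1$. Let $\T=\prod_{i\le k}\R/4b_i\Z$, with its flat metric
$d$. Densities refer to the normalized Haar measure. Let $g_1,\dots,g_m$ be the
uniform grid with $4n_i$ points in direction $i$. Its steps lie in
$[\eta,2\eta]$.

Let $\iota:\Xcal\to\T$ clamp each coordinate $i\le k$ to $[-b_i,b_i]$ and
discard the others. Let $\pi:\T\to Q$ fold each circle, by $y\mapsto y$ on
$[-b_i,b_i]$ and $y\mapsto2b_i-y$ on $[b_i,3b_i]$, and set the other coordinates
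to zero. Both maps are $1$-Lipschitz, and
\begin{equation}\label{eq:fold}
W_2\bigl((\pi\circ\iota)_\#\mu,\mu\bigr)\le r_Q(\mu)+h(\eta),
\qquad
\diam\T\le\min\{2\|b\|_2,\ m\,h(\eta)\}.
\end{equation}
For the first bound, project onto $Q$ and then delete the coordinates $i>k$. For
the second, use $2b_i\le4n_i\eta\le m\eta$.

\begin{lemma}[Exact quadrature]\label{lem:kernel}
There is an even probability density $J(y)=\prod_iJ_i(y_i)$ on $\T$, with $J_i$
a trigonometric polynomial of degree at most $2n_i-2$, such that
\begin{gather}
\frac1m\sum_jJ(x-g_j)=1,\qquad
\frac1m\sum_jJ(x-g_j)J(y-g_j)=(J*J)(y-x),\label{eq:quad}\\
\int d(y,0)^2J(y)\,dy\le Ck\eta^2,\qquad
|\partial_i\log J|\le C/\eta,\qquad m^{-C}\le J\le m.\label{eq:Jbounds}
\end{gather}
\end{lemma}

\begin{proof}
On the circle of length $2\pi$, consider the Jackson density, proportional to
$(\sin(nt/2)/\sin(t/2))^4$, and the density proportional to $(1+n|t|)^{-4}$,
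where $|t|$ is the distance to $0$. Both are even and have second moment at most
$C/n^2$. The first is a trigonometric polynomial of degree $2n-2$. The second is
at least $cn^{-3}$ and has logarithmic derivative at most $4n$ in absolute
value. Their convolution has all of these properties. Take $n=n_i$ and rescale
to length $4b_i$ to obtain $J_i$. This gives \eqref{eq:Jbounds}, except for the
bound $J\le m$.

Averaging over $4n_i$ equispaced points integrates trigonometric polynomials of
degree below $4n_i$ exactly. Since $J$ is even, this proves \eqref{eq:quad}. The
first identity and positivity give $J\le m$, and likewise $J_i\le4n_i$.
\end{proof}

Define the features, the encoder and the decoder by
\[
\psi_j=\frac1mJ(\cdot-g_j),\qquad
z(\lambda)=\Bigl(\int\psi_j\,d\lambda\Bigr)_{j\le m},\qquad
\rho_j=J(\cdot-g_j),\qquad \rho[w]=\sum_jw_j\rho_j .
\]
The set $\Zcal=z(\Pcal(\T))$ lies in $\Delta_m$, and its points have entries at
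least $\beta=m^{-C}$. By \eqref{eq:quad},
\begin{equation}\label{eq:conv}
\rho[z(\lambda)]=\lambda*J*J .
\end{equation}
So $\lambda\mapsto\rho[z(\lambda)]$ is nonexpansive. By \eqref{eq:Jbounds}, for
$w\in\Delta_m$,
\begin{equation}\label{eq:blur}
W_2(\rho[z(\lambda)],\lambda)\le Ch(\eta),\qquad
W_2\Bigl(\rho[w],\sum_jw_j\delta_{g_j}\Bigr)\le Ch(\eta).
\end{equation}
If $v$ is a shortest vector from $g_i$ to $g_j$, put
\begin{equation}\label{eq:flux}
F_{ij}(y)=v\int_0^1J(y-g_i-tv)\,dt,\qquad\text{so that}\qquad
\rho_j-\rho_i=-\Div F_{ij}.
\end{equation}

\begin{lemma}[The decoder is Lipschitz]\label{lem:decoder}
For $w,\tilde w\in\Delta_m$,
$W_2(\rho[w],\rho[\tilde w])\le m^C\|b\|_2\,\|w-\tilde w\|_1$.
\end{lemma}

\begin{proof}
The linear interpolation from $\rho[w]$ to $\rho[\tilde w]$ has density at least
$m^{-C}$. It solves the continuity equation with flux
$\sum_j(\tilde w_j-w_j)F_{1j}$, and $|F_{1j}|\le m\diam\T$. Apply (F4).
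\end{proof}

\subsection{Two randomizations of the input}

A \emph{product sum of complexity $K$} is a function
\[
q(z)=\sum_{r\le K}c_r\prod_{j=1}^m\phi_{rj}(z_j,\bar z_j),
\]
where $|c_r|\le K$, $\phi_{rj}:[0,2]^2\to[0,1]$ and $\|\phi_{rj}\|_{C^2}\le K$.
A \emph{$\gamma$-randomization of cost $B\ge m$} is a family
$(\Xi_z)_{z\in\Zcal}$ of random laws on $\T$ with the following properties.
\begin{enumerate}
\item[(R1)] $\|W_2(\Xi_{z(\lambda)},\lambda)\|_{L^2}\le Ch(\eta)$ for all
$\lambda\in\Pcal(\T)$.
\item[(R2)] For all $\lambda,\tilde\lambda$, some coupling satisfies
$\|W_2(\Xi_{z(\lambda)},\Xi_{z(\tilde\lambda)})\|_{L^2}
\le(1+\gamma)W_2(\lambda,\tilde\lambda)$.
\item[(R3)] For every Borel $H:\Pcal(\T)\to[0,1]$ and $\zeta\in(0,1)$, the
function $z\mapsto\E H(\Xi_z)$ is within $\zeta$, in the norm $\|\cdot\|_L$ on
$\Zcal$, of a product sum of complexity $(B/\zeta)^C$.
\end{enumerate}

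\begin{lemma}[Resampling]\label{lem:resample}
There is a $0$-randomization with $\log B\le Cm\log m$. If $\dim Q\ge5$, there
is one with $\log B\le C_0m$.
\end{lemma}

\begin{proof}
Let $\Xi_z$ be the empirical law of $n$ independent samples from $\rho[z]$.
Sampling independent pairs from an optimal coupling of $\rho[z(\lambda)]$ and
$\rho[z(\tilde\lambda)]$ gives (R2) with $\gamma=0$, by \eqref{eq:conv}.

\emph{Property (R1).} Each sample is a grid point drawn from $z$ plus an
independent noise with density $J$. Let $\alpha_j$ count the draws of $g_j$. By
\eqref{eq:Jbounds} and \eqref{eq:blur}, it suffices to show that
\[
D:=\E W_2^2\Bigl(\sum_j\frac{\alpha_j}n\delta_{g_j},\sum_jz_j\delta_{g_j}\Bigr)
\le Ck\eta^2 .
\]
At level $l\ge0$, partition the grid into blocks of $2^l$ consecutive points in
each direction, the last block in a direction being possibly shorter. These
partitions are nested. Level $l$ has $m_l=\prod_i\lceil4n_i2^{-l}\rceil$ blocks
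of diameter at most $2^{l+1}\sqrt k\,\eta$, and a single block once
$2^l\ge4n_1$.

Match as much mass as possible inside blocks, level by level. The mass left
after level $l$ is $\frac12\sum_A|\alpha(A)/n-z(A)|$, summed over the blocks $A$
of that level. Its mean is at most $\sum_A\sqrt{z(A)/n}\le\sqrt{m_l/n}$. Hence
\[
D\le Ck\eta^2\sum_{l:\,2^l<4n_1}4^l\sqrt{m_l/n}.
\]
Since $4n_1\le m$ and $m_l\le m$, the choice $n=m^5$ always suffices.

Suppose that $b_5>0$. We claim that $m_l\le C_0m2^{-5l}$ whenever $2^l<4n_1$. If
$k\ge5$, then $n_1\le(2b_1/b_5)n_i$ for $i\le5$. So
$\lceil4n_i2^{-l}\rceil\le(1+2b_1/b_5)\,4n_i2^{-l}$ for these five indices,
which gives the claim. If $k<5$, then $\eta>b_5$ and $2^l<4b_1/b_5$, so the
claim follows from $m_l\le m$. With $n=\lceil C_0\rceil m$, the sum is therefore
at most $\sum_l2^{-l/2}$.

\emph{Property (R3).} The conditional mean $H_\alpha\in[0,1]$ of $H(\Xi_z)$
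given $\alpha$ does not depend on $z$. For $z\in\Delta_m$,
\[
\E H(\Xi_z)=\sum_{|\alpha|=n}H_\alpha\binom n\alpha z^\alpha
=\sum_{|\alpha|=n}H_\alpha\frac{n!\,e^n}{n^n}
\prod_{j=1}^m\frac{e^{-nz_j}(nz_j)^{\alpha_j}}{\alpha_j!}.
\]
The coefficients are at most $e\sqrt n$. The factors are Poisson probabilities,
so they lie in $[0,1]$ and have $C^2$ norm at most $4n^2$. There are at most
$\binom{n+m}m\le(e(n+m)/m)^m$ terms. The two choices of $n$ give the two bounds
on $B$.
\end{proof}

\begin{lemma}[Random transfer of mass]\label{lem:transfer}
If $k\le4$ and $0<\gamma\le1$, there is a $\gamma$-randomization with
$B=(2/\gamma)^{Cm}$.
\end{lemma}

\begin{proof}
Number the grid along a snake path, so that $g_j$ and $g_{j+1}$ are neighbors.
By \eqref{eq:Jbounds}, a translation of length at most $2\eta$ changes $J$ by at
most an absolute factor $A\ge1$. Thus
\begin{equation}\label{eq:harnack}
A^{-1}\le z_{j+1}/z_j\le A\ \text{ on }\Zcal,\qquad
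\rho_{j+1}\ge\rho_j/A,\qquad |F_{j,j+1}|\le2A\eta\,\rho_j .
\end{equation}
For $u\in[0,1]^{m-1}$, let $T_u$ move the fraction $u_j$ of the mass at $j$ to
$j+1$:
\[
(T_uz)_j=(1-u_j)z_j+u_{j-1}z_{j-1},\qquad u_0=u_m=0 .
\]
Let $U_1,\dots,U_{m-1}$ be independent, with a fixed smooth density $f$
supported in $(0,1)$. Set $\Xi_z=\rho[T_{\sigma U}z]$, where $\sigma\le1/2$ is
chosen below. Mass moves by at most $2\eta$, so (R1) follows from
\eqref{eq:blur}.

\emph{Property (R2).} Fix $u$ and put $\nu_x=\rho[T_uz(\delta_x)]$. By
\eqref{eq:conv} and \eqref{eq:flux},
\[
\nu_x=(J*J)(\cdot-x)-\Div\sum_{j<m}u_j\psi_j(x)F_{j,j+1}.
\]
If $x$ moves with constant unit velocity $v$, then $\nu_x$ solves the continuity
equation with flux
\[
V=v\,(J*J)(\cdot-x)+\sum_{j<m}u_j\,\partial_v\psi_j(x)\,F_{j,j+1}.
\]
We have $|\partial_v\psi_j|\le C\psi_j/\eta$. So \eqref{eq:quad} and
\eqref{eq:harnack} give $|V|\le C\sum_j\psi_j(x)\rho_j\le C_1\nu_x$, with an
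absolute constant $C_1\ge1$. By (F4), $x\mapsto\nu_x$ is $C_1$-Lipschitz. By
(F2), so is $\lambda\mapsto\int\nu_x\,d\lambda(x)=\rho[T_uz(\lambda)]$.

Now $T_{\sigma u}=(1-\sigma)I+\sigma T_u$. By (F2) and \eqref{eq:conv}, the map
$\lambda\mapsto\rho[T_{\sigma u}z(\lambda)]$ has squared Lipschitz constant at
most $1-\sigma+\sigma C_1^2$. Choose $\sigma=\gamma/(2C_1^2)$ and use the same
$U$ for both inputs. This proves (R2).

\emph{Property (R3).} The vector $w=T_{\sigma U}z$ has partial sums
$\bar w_j=\bar z_j-\sigma U_jz_j$ for $j<m$. Hence $(w_1,\dots,w_{m-1})$ has
Lebesgue density
\begin{equation}\label{eq:density}
\prod_{j<m}\frac1{\sigma z_j}
f\Bigl(\frac{\bar z_j-\bar w_j}{\sigma z_j}\Bigr).
\end{equation}
If $z\in\Zcal$ and this density is nonzero at $w$, then
$z_j/2\le w_j\le(1+A)z_j$ for all $j\le m$. With $A'=\log(2A(1+A))$, such a $w$
belongs to
\[
\mathcal W=\{w\in\Delta_m:\ \min_jw_j\ge\beta/2,\ \
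\max_{j<m}|\log(w_{j+1}/w_j)|\le A'\}.
\]
Let $\mathbb P$ be the law on $\Delta_m$ under which the $m-1$ logarithms
$\log(w_{j+1}/w_j)$ are independent and uniform on $[-A',A']$. They are related
to the variables $\log(w_j/w_m)$ by a linear map of determinant $\pm1$. The map
from the latter variables to $(w_j)_{j<m}$ has Jacobian
$\det(w_i\mathbf 1_{i=j}-w_iw_j)_{i,j<m}=\prod_{j\le m}w_j$. So $\mathbb P$ has
density $(2A')^{1-m}/\prod_{j\le m}w_j$ on $\mathcal W$.

Fix a smooth $\chi\ge0$, compactly supported in $(0,\infty)$, with $\chi(t)=1/t$
on $[1/(1+A),2]$. Dividing \eqref{eq:density} by the density of $\mathbb P$
gives, for $z\in\Zcal$,
\begin{gather*}
\E H(\Xi_z)=\int R(z,w)H(\rho[w])\,d\mathbb P(w),\\
R(z,w)=\mathbf 1_{\mathcal W}(w)\,w_m\Bigl(\frac{2A'}\sigma\Bigr)^{m-1}
\prod_{j<m}\chi\Bigl(\frac{z_j}{w_j}\Bigr)
f\Bigl(\frac{\bar z_j-\bar w_j}{\sigma z_j}\Bigr).
\end{gather*}
For $w\in\mathcal W$, the $j$th factor is a smooth function of
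$(z_j,\bar z_j)\in[0,2]^2$ that vanishes unless $z_j\ge c\beta$. It is at most
$C$ and has $C^2$ norm at most $(m/\sigma)^C$. Therefore, with
$B=(2/\gamma)^{Cm}$, the function $R(\cdot,w)$ is a one-term product sum of
complexity $B$, and $\|R(\cdot,w)\|_{C^2}\le B$.

Replace the integral by an average over $T$ independent samples from
$\mathbb P$. Take an $\ell_1$-net of $\Delta_m$ with mesh $\zeta/(8B)$ and at
most $(CB/\zeta)^m$ points. By Hoeffding's inequality, the probability that the
value or a first partial derivative has error above $\zeta/4$ at some net point
is at most
\[
2(m+1)(CB/\zeta)^m\exp\bigl(-T\zeta^2/(32B^2)\bigr).
\]
This is below one for some $T\le(B/\zeta)^C$. For a sample outside that event,
the $C^2$ bound shows that all these errors are at most $\zeta/2$ throughout
$\Delta_m$. Since $\Delta_m$ is convex, (R3) follows.
\end{proof}

\subsection{Neural realization and proof of Theorem~\ref{thm:main}}

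\begin{lemma}[Realization in the Lipschitz norm]\label{lem:relu}
Let $\Xi$ be a randomization of cost $B$, let $H:\Pcal(\T)\to\Delta_{m'}$ be
Borel, and let $\tau,\zeta\in(0,1)$. Put
\[
p(\mu)=\E H(\Xi_{z(\iota_\#\mu)}),\qquad
p^\tau=(1-\tau)p+\frac\tau{m'}\mathbf 1,\qquad
S=(2+1/b_1)Bm'/\tau .
\]
There are ReLU networks $\widehat\psi:\Xcal\to[0,1]^m$ and $\ell$, of total size
at most $(S/\zeta)^C$, such that $\|\widehat p-p^\tau\|_L\le\zeta$ on
$\Pcal_2(\Xcal)$.
\end{lemma}

\begin{proof}
We first record three tools.

\emph{Interpolation.} Let $\Phi$ be defined on an interval or a square of side
at most $2$, with $\|\Phi\|_{C^2}\le K$ and $K\ge1$. Its piecewise linear
interpolant on the standard uniform triangulation of mesh about $c\zeta/K$ is
within $\zeta$ in $\|\cdot\|_L$. It takes values in the range of $\Phi$. It is a
ReLU network of size $C(K/\zeta)^2$, because each hat function is the positive
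part of a minimum of at most six affine functions.

\emph{Products.} Let $I$ be such an interpolant of $(x,y)\mapsto xy$ on
$[0,1]^2$, with error function $r$. Its values and partial derivatives lie in
$[0,1]$. For $u\in[0,1]^n$, set $v_1=u_1$ and $v_j=I(v_{j-1},u_j)$. By
induction, $u\mapsto(v_{j-1},u_j)$ is $1$-Lipschitz, and
\[
v_n-u_1\cdots u_n=\sum_{j=2}^nr(v_{j-1},u_j)\,u_{j+1}\cdots u_n .
\]
The right side has norm at most $2n\|r\|_L$. So the product is realized within
$\zeta$, with values in $[0,1]$, at size $(2n/\zeta)^C$.

\emph{Composition.} Let $u,\widehat u$ map a metric space into a convex subset
of $\R^n$ on which $\Phi$ and $\widehat\Phi$ are defined. Write
$\Phi(\widehat u)-\Phi(u)
=\int_0^1\nabla\Phi(u+t(\widehat u-u))\cdot(\widehat u-u)\,dt$ and use
submultiplicativity. This gives
\begin{equation}\label{eq:compose}
\|\widehat\Phi\circ\widehat u-\Phi\circ u\|_L\le
n^2\bigl(1+\|u\|_L+\|\widehat u\|_L\bigr)
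\bigl(\|\widehat\Phi-\Phi\|_L+\|\Phi\|_{C^2}\|\widehat u-u\|_L\bigr).
\end{equation}
A bounded number of stages therefore amplifies errors by a factor polynomial in
their dimensions and norms.

\emph{The features.} The function $\psi_j\circ\iota$ is a product of $k\le m$
translates of the functions $J_i/(4n_i)$, which take values in $[0,1]$. As a
function of $x_i/b_i$ clamped to $[-1,1]$, each factor has $C^2$ norm at most
$Cn_i^2$, by Bernstein's inequality. The clamp is a ReLU network with Lipschitz
constant $1/b_i\le m/b_1$. Hence $\|\psi_j\circ\iota\|_L\le S^C$. For any
$\zeta_0\le1/m$, the three tools give $\widehat\psi:\Xcal\to[0,1]^m$ of size
$(S/\zeta_0)^C$ with $\|\widehat\psi-\psi\circ\iota\|_L\le\zeta_0$. Since
$W_1\le W_2$, the map $\widehat z(\mu)=\int\widehat\psi\,d\mu$ is within
$\zeta_0$ of $\mu\mapsto z(\iota_\#\mu)$ in $\|\cdot\|_L$. Its entries and
partial sums lie in $[0,2]$.

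\emph{The weights.} By (R3), for any $\zeta_1\in(0,1)$, each coordinate of $p$
is within $S^C\zeta_1$ of $\mu\mapsto q(z(\iota_\#\mu))$, for a product sum $q$
of complexity $(B/\zeta_1)^C$. The choice $\zeta_1=1/2$ shows that
$\|p\|_L\le S^C$. A product sum is evaluated in four stages: partial sums,
factors, products and a linear combination. The first and last are exact, and
the other two are realized above. Given $\zeta_2\in(0,1)$, choose $\zeta_1$,
then $\zeta_0$ and the stage accuracies, all of the form $(\zeta_2/S)^C$. By
\eqref{eq:compose}, we obtain a network $\widehat q$ of size $(S/\zeta_2)^C$
with $\|\widehat q\circ\widehat z-p^\tau\|_L\le\zeta_2$.

\emph{The softmax.} If $\zeta_2\le\tau/(2m')$, both $p^\tau$ and
$\widehat q\circ\widehat z$ have entries in $[\tau/(2m'),2]$. Interpolate the
logarithm on this interval within $\zeta_2$, and let $\ell$ be its
coordinatewise composition with $\widehat q$. We have
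$\softmax(\log p^\tau)=p^\tau$, and softmax has $C^2$ norm at most $C$. Two more
uses of \eqref{eq:compose} give $\|\widehat p-p^\tau\|_L\le S^C\zeta_2$. Take
$\zeta_2=S^{-C}\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\eta$ for $(Q,M)$ and $\eta'$ for $(Q',N)$ by Lemma~\ref{lem:box}(i),
and write $h=h(\eta)$ and $h'=h'(\eta')$. If $k'=0$, then $h'=\|b'\|_2$ and the
constant operator $\delta_0$ satisfies (a)--(c). Assume $k'\ge1$.

If $k\ge1$, take $\Xi$ from Lemma~\ref{lem:resample} when $\dim Q\ge5$ or
$\gamma\le1/M$, and from Lemma~\ref{lem:transfer} otherwise. It is a
$\gamma$-randomization with $\log B\le C_0\Gamma M$. Write
$\Xi_\mu=\Xi_{z(\iota_\#\mu)}$. If $k=0$, let $\T$ be a point and $\Xi_\mu$ its
only law. Then \eqref{eq:fold}, (R1) and (R2) still hold, and the weights below
are constants, realized exactly by biases.

\emph{The ideal weights.} If $\Kcal\supset\Pcal(Q)$, put
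$\widetilde\Gcal=\Gcal$ on $\Pcal(Q)$. Otherwise, fix a dense sequence $(\mu_i)$
in $\Kcal$, and put $\widetilde\Gcal(\lambda)=\Gcal(\mu_i)$ for the first $i$
with $W_2(\lambda,\mu_i)<\dist(\lambda,\Kcal)+h$. In both cases
$\widetilde\Gcal$ is Borel and
\begin{equation}\label{eq:extension}
W_2(\widetilde\Gcal(\lambda),\Gcal(\mu))\le\omega\bigl(2W_2(\lambda,\mu)+h\bigr)
\qquad(\lambda\in\Pcal(Q),\ \mu\in\Kcal).
\end{equation}
Set $\Gcal^\circ=\iota'_\#\circ\widetilde\Gcal\circ\pi_\#$ and
$p(\mu)=\E\,z'(\Gcal^\circ(\Xi_\mu))$. By \eqref{eq:conv},
\begin{equation}\label{eq:ideal}
\rho'[p(\mu)]=\bigl(\E\,\Gcal^\circ(\Xi_\mu)\bigr)*J'*J' .
\end{equation}

\emph{Size.} Apply Lemma~\ref{lem:relu} with $H=z'\circ\Gcal^\circ$,
\[
\tau=(m')^{-2},\qquad
\zeta=(m')^{-C_2}\min\{1,\omega(1)/\|b'\|_2\},
\]
where $C_2$ is a large absolute constant. Put $a_j=\pi'(g'_j)$ and
$\kappa_j=\pi'_\#\rho'_j$. The operator has $m\le M$ features and $m'\le N$
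atoms, and $\log P\le C\log(S/\zeta)$ gives (c).

\emph{Absorbing the network error.} Write
\begin{equation}\label{eq:reservoir}
\widehat p=(1-\tau)p+\tau w,\qquad
w=\frac{\mathbf 1}{m'}+\frac{\widehat p-p^\tau}\tau .
\end{equation}
The entries of $w$ sum to one, and they are nonnegative because
$\zeta\le\tau/m'$. Let $\mu,\tilde\mu\in\Pcal_2(\Xcal)$ and
$t=W_2(\mu,\tilde\mu)$. Then
$\|w(\mu)-w(\tilde\mu)\|_1\le2m'\zeta\tau^{-1}\min(t,1)$. For $C_2$ large
enough, Lemma~\ref{lem:decoder} and (F3) give
\begin{equation}\label{eq:resmod}
W_2\bigl(\rho'[w(\mu)],\rho'[w(\tilde\mu)]\bigr)
\le\omega(1)\min(t,1)\le\omega(t).
\end{equation}

\emph{Stability.} The networks, the softmax and the decoder are Lipschitz, so
$\Nsm$ is Lipschitz. If $\Kcal\supset\Pcal(Q)$, then $\Gcal^\circ$ has modulus
$\omega$. By \eqref{eq:ideal}, (F1)--(F3) and (R2),
\[
W_2\bigl(\rho'[p(\mu)],\rho'[p(\tilde\mu)]\bigr)
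\le\bigl\|\omega\bigl(W_2(\Xi_\mu,\Xi_{\tilde\mu})\bigr)\bigr\|_{L^2}
\le(1+\gamma)\,\omega(t).
\]
Combine this with \eqref{eq:reservoir}, \eqref{eq:resmod} and (F2), and push
forward by $\pi'$:
\[
W_2^2(\Nsm(\mu),\Nsm(\tilde\mu))
\le(1-\tau)(1+\gamma)^2\omega(t)^2+\tau\,\omega(t)^2
\le(1+\gamma)^2\omega(t)^2 .
\]
This proves (b).

\emph{Accuracy.} Let $\mu\in\Kcal$. By (R1) and \eqref{eq:fold},
$\|W_2(\pi_\#\Xi_\mu,\mu)\|_{L^2}\le r_Q(\mu)+Ch$. Then \eqref{eq:extension},
\eqref{eq:ideal}, \eqref{eq:blur} and (F1)--(F3) give
\[
W_2\bigl(\rho'[p(\mu)],\iota'_\#\Gcal(\mu)\bigr)
\le\omega\bigl(2r_Q(\mu)+Ch\bigr)+Ch' .
\]
By \eqref{eq:reservoir} and \eqref{eq:fold}, replacing $p$ by $\widehat p$ costs
at most $\sqrt\tau\diam\T'\le h'$. By \eqref{eq:blur}, replacing the kernels by
Dirac masses costs at most $Ch'$. Pushing forward by $\pi'$ and using
\eqref{eq:fold} adds at most $r_{Q'}(\Gcal(\mu))+h'$. Since $h\le16e_Q(M)$ and
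$h'\le16e_{Q'}(N)$, this proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:universal}]
Let $Q_n$ be the box with $b_i=n$ for $i\le n$ and $b_i=0$ otherwise. The
functions $r_{Q_n}$ are $1$-Lipschitz on $\Pcal_2(\Xcal)$ and decrease pointwise
to zero. By Dini's theorem they converge uniformly on $\Kcal$. The same holds in
$\Ycal$ on the compact set $\Gcal(\Kcal)$. Choose the boxes, then $M$ and $N$,
so that the bound in (a) is below $\varepsilon$ on $\Kcal$. Apply
Theorem~\ref{thm:main} with $\gamma=0$ to $\Gcal$, or to its extension.

For another universal activation, use tightness to find a cube, in the
coordinates read by $\widehat\psi$, that carries almost all the mass of every
$\mu\in\Kcal$. Approximate $\widehat\psi$ on this cube and clip to $[0,1]$, and
approximate $\ell$ on $[0,1]^m$. The weights then converge uniformly on $\Kcal$.
So do both readouts, because their components are supported in the bounded set
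$Q'$.
\end{proof}

\subsection{Rigidity and the query-sample bound}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
We may assume that there are at least two atoms and that they are distinct, with
least distance $\Delta$. Laws on these atoms with weights $p,\tilde p$ satisfy
$W_2^2\ge\frac12\Delta^2\|p-\tilde p\|_1$. Since $Q$ is convex, two inputs at
distance $t$ are joined by a geodesic in $\Pcal(Q)$. Dividing it into $n$ equal
steps shows that their output weights satisfy
$\|p-\tilde p\|_1\le2n\,\omega(t/n)^2/\Delta^2$. This tends to zero as
$n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
The features take values in $[0,1]$. By Hoeffding's inequality, with probability
at least $1-\delta$ all their averages have error at most
$\sqrt{\log(2M/\delta)/(2n)}$. The map $\softmax\circ\,\ell$ is Lipschitz, and
so is the decoder, by Lemma~\ref{lem:decoder}.
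\end{proof}

\subsection{Lower bounds and proof of Theorem~\ref{thm:sharp}}

We use the following result \citep[Theorem~8.14]{anthony1999}. Suppose that a
family of binary classifiers with $D$ real parameters is evaluated by an
algorithm using at most $T$ arithmetic operations, comparisons and exponentials.
Then its VC dimension is at most $CT^2D^2$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $R=\|b'\|_2$ and $y_*=b'/R$. If $f:\Pcal(Q)\to[-R,R]$ has modulus $\omega$,
then $\Gcal_f(\mu)=\delta_{f(\mu)y_*}$ is an admissible target. By
Lemma~\ref{lem:box}(iii),
\begin{equation}\label{eq:quant}
W_2(\mu,\upsilon_Q)\ge c\,e_Q(M)
\quad\text{if $\mu$ has a support of at most $2M$ points},
\end{equation}
because at least half of $\upsilon_Q$ lies farther than $e_Q(M)/32$ from that
support.

\emph{Atoms.} Take $\Gcal\equiv\upsilon_{Q'}$. Then \eqref{eq:quant} in $\Ycal$
gives $\mathcal E\ge c\,e_{Q'}(N)$.

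\emph{Features.} Take $f(\mu)=\min\{\omega(W_2(\mu,\upsilon_Q)),R\}$. For any
continuous $\widehat\psi:Q\to\R^M$, the vector $\int\widehat\psi\,d\upsilon_Q$
lies in the convex hull of the compact set $\widehat\psi(Q)$. By
Carath\'eodory's theorem it equals $\int\widehat\psi\,d\mu$ for some
$\mu\in\Pcal(Q)$ supported on at most $M+1$ points. The neural operator has the
same output at $\mu$ and at $\upsilon_Q$, so its error for $\Gcal_f$ is at least
$f(\mu)/2$. By \eqref{eq:quant} and (F3),
$\mathcal E\ge c\min\{\omega(e_Q(M)),R\}$.

\emph{Size.} Let $n=\lceil C_3\log P\rceil$ with $C_3$ a large absolute
constant. By Lemma~\ref{lem:box}(iii), choose $2n$ points $x_{i,\pm}\in Q$ at
mutual distances at least $\Delta=e_Q(n)/32$. For $u\in\{\pm\}^n$, put
$\mu_u=\frac1n\sum_i\delta_{x_{i,u_i}}$. By Hoeffding's inequality, a Hamming
ball of radius $n/4$ contains a fraction at most $e^{-n/8}$ of all sign vectors.
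So there is a set $\mathcal C$ of at least $e^{n/8}$ sign vectors at mutual
Hamming distances at least $n/4$. The laws $\mu_u$, $u\in\mathcal C$, are at
mutual distances at least $\Delta/2$.

The inner product of $y_*$ with the mean of $\Nat(\mu_u)$ has the sign of
\begin{equation}\label{eq:sign}
\sum_j\langle a_j,y_*\rangle\,
\exp\ell_j\Bigl(\frac1n\sum_i\widehat\psi(x_{i,u_i})\Bigr).
\end{equation}
Every network of size at most $P$ is an instance of the complete feedforward
architecture with $P$ input, $P$ hidden and $P$ output units. Regard the numbers
$\langle a_j,y_*\rangle$ as further parameters, equal to zero for unused
outputs. Positivity of \eqref{eq:sign} is then one family of classifiers of the
first $P$ coordinates of the $n$ points. It has $CP^2$ parameters and uses
$CnP^2$ operations. Its VC dimension is at most $Cn^2P^8$, which is below
$e^{n/8}$ for $C_3$ large. Hence some sign pattern
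$(\epsilon_u)_{u\in\mathcal C}$ is produced by no operator of size at most $P$.

Let $a=\min\{\omega(\Delta/2)/2,R\}$ and
\[
f(\mu)=\min\bigl\{a,\ \omega\bigl(\dist(\mu,\{\mu_u:\epsilon_u=-1\})\bigr)-a\bigr\},
\]
with $f\equiv a$ if that set is empty. Then $f$ has modulus $\omega$ and
$f(\mu_u)=\epsilon_ua$. An operator with error below $a$ for $\Gcal_f$ would
produce the excluded pattern, since means are $1$-Lipschitz in $W_2$. So
$\mathcal E\ge a$. Lemma~\ref{lem:box}(ii) gives $\Delta\ge c\,e_Q(\log P)$, and
therefore $\mathcal E\ge c\min\{\omega(e_Q(\log P)),R\}$. The three bounds
together prove \eqref{eq:lower}.

\emph{Matching bounds.} Since $\omega(e_Q(\cdot))\le\omega(\|b\|_2)$, the
truncation at $R$ in \eqref{eq:lower} costs only a factor $C_0$. This gives the
lower half of \eqref{eq:sharp}. For the upper half, apply Theorem~\ref{thm:main}
with $\Kcal=\Pcal(Q)$ and $\gamma=1$, so that $\Gamma\le1$. Let $C_*\ge1$ be the
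constant in (c), and use
\[
M_*=\min\{M,\lfloor(\log P)/(2C_*)\rfloor\}
\]
features. If $P\ge(2N)^{3C_*}$, then $M_*\ge1$ and $C_*(M_*+\log N)\le\log P$.
Moreover $\min\{M,\log P\}\le4C_*M_*$. Part (a), Lemma~\ref{lem:box}(ii) and
(F3) now give the upper bound.
\end{proof}

The arguments for features and size apply to any smoothed readout, with $a_j$
replaced by the mean of $\kappa_j$. If the $N$ components are chosen before the
target, some $y\in Q'$ is at distance at least $e_{Q'}(N)$ from all their means.
Every mixture of the components is then at least that far from $\delta_y$. So
\eqref{eq:lower} holds for these readouts as well.

\end{document}
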